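\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\egen}{\varepsilon_{\mathrm{gen}}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\eexc}{\varepsilon_{\mathrm{exc}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of the Excess Risk Bound for Extragradient-Inspired Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
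\begin{abstract}
Extragradient-Inspired Sharpness-Aware Minimization (EISAM) inserts a gradient step before each sharpness-aware update. Fu et al.\ bound its expected excess risk on smooth, strongly convex losses using Taylor expansions and a Lipschitz Hessian. We give a short first-order proof of this bound, with the same leading terms and the same range of learning rates. The proof applies one contraction inequality three times and expands one square. It needs neither a Hessian nor an assumption that the process converges, and it gives an explicit estimate for the last iterate at every time. When the prediction step size and the perturbation radius are small, as the original theorem assumes, the remainder term can be deleted. A one-dimensional example shows that either this smallness threshold or the constant in the remainder must depend on the learning rate.
\end{abstract}}

\maketitle
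\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{n} optimizer for machine learning is ultimately judged by the population risk of its output. Sharpness-Aware Minimization (SAM) \cite{Foret} tries to lower this risk by evaluating the gradient after an ascent step of length $\rho$. EISAM, due to Fu et al.\ \cite{Fu}, adds a preliminary descent step of size $s$.

The main theoretical result of \cite{Fu}, its Theorem~3, concerns losses that are $\mu$-strongly convex, $L$-smooth and $G$-Lipschitz and have a Lipschitz Hessian. For $n$ samples and a learning rate $\eta\le 2(1-s\mu)^2/(\mu+L)$, it states that
\begin{equation}
\label{eq:target}
\eexc\le\eopt+\egen\le\Lambda+O\!\left(\Big(\frac{\eta G^2(\mu+L)}{n\mu L(1-s\mu)^2}\Big)^{3/2}+\eta s^2G^3+\eta\rho G^2\right),
\end{equation}
where
\[
\Lambda=\frac{2G^2(\mu+L)}{n\mu L(1-s\mu)^2}+\frac{\eta LG^2}{4\mu(1-s\mu)}.
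\]
It inherits three further hypotheses from Theorem~2 of that paper: the number of iterations is large, the process converges, and $s$ and $\rho$ are sufficiently small. The derivation takes $s<1/L$. It expands the gradient at the intermediate points and carries the remainders through the normalization $\bg\mapsto\bg/\|\bg\|$, which calls for a lower bound on the gradient norm.

These expansions can be avoided. The ascent step changes a gradient by at most $L\rho$, whatever its direction. EISAM is therefore Stochastic Gradient Descent (SGD) with a small gradient error, and strong convexity keeps such errors from accumulating. The bound for SGD lies strictly below $\Lambda$, and the gap absorbs the error.

This paper makes three contributions.
\begin{itemize}
\item \textbf{A short proof:} We derive \eqref{eq:target} from the contractivity of a gradient step (Theorem~\ref{thm:exc} and Corollary~\ref{cor:main}). Only textbook inequalities for smooth, strongly convex functions are quoted.
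\item \textbf{Weaker hypotheses:} The Hessian and convergence assumptions are dropped, and the gradient is bounded only along trajectories. The last change is necessary, because no function on $\mathbb{R}^d$ is both strongly convex and globally Lipschitz.
\item \textbf{The role of small $s$ and $\rho$:} We give an explicit threshold and an explicit constant for the remainder, and show that they cannot both be independent of $\eta$.
\end{itemize}

\section{Related Work}
\label{sec:related}

\textbf{Algorithmic Stability.} Bousquet and Elisseeff \cite{BE} bounded the generalization error by uniform stability. Hardt et al.\ \cite{Hardt} obtained the stability bound $2G^2/(\mu n)$ for projected SGD on strongly convex losses, restricting the gradient bound to a compact set. Our Lemma~\ref{lem:contract} is a form of their growth recursion, and Theorem~\ref{thm:gen} follows their coupling argument. Tan et al.\ \cite{Tan} carried out an excess risk analysis in the same setting for SAM without normalization, by showing that its whole update contracts. That route is closed for EISAM, whose update is discontinuous where the gradient vanishes.

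\textbf{SAM as an Inexact Gradient Method.} Using only the length of the ascent step is an established idea. Khanh et al.\ \cite{Khanh} analyze SAM as inexact gradient descent. Schliserman et al.\ \cite{Schliserman} allow an arbitrary perturbation of bounded norm and prove stability-based risk bounds for full-batch SAM on smooth convex losses. Sun and Lin \cite{Sun} obtain a stability estimate for stochastic SAM with an additive term proportional to $\eta\rho T$. On the negative side, Si and Yun \cite{Si} show that stochastic SAM can have an error floor of order $\rho^2$. Bartlett et al.\ \cite{Bartlett} describe the oscillation of SAM on quadratics, which we use in Section~\ref{sec:hyper}.

\textbf{SGD with a Constant Step Size.} Expanding the squared distance to the minimizer is the classical way to analyze SGD \cite{Nemirovski}. We pair it with a comparison between the process and a copy started one step later. This device comes from the theory of iterated random functions \cite{DF}, and Dieuleveut et al.\ \cite{DDB} develop the corresponding view of SGD as a contracting Markov chain.

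The tools are thus known. What we add is their combination with a suitable SGD trajectory, which reaches the constants in \eqref{eq:target}. We know of no derivation of \eqref{eq:target} other than the one in \cite{Fu}.

\section{Methodology}
\label{sec:method}

\subsection{The EISAM Update}

Let $S=(z_1,\dots,z_n)$ be a training set and let $f(\bw,z)\ge0$ be the loss of $\bw\in\mathbb{R}^d$ on the example $z$. Each mini-batch $B_t$ is formed by drawing $b$ indices uniformly, with or without replacement, independently of $S$ and of the other draws. Write $F_S$ and $F_{B_t}$ for the average losses on $S$ and $B_t$. From a fixed point $\bw_0$, EISAM \cite[Section~4.1]{Fu} computes $\bg_t=\nabla F_{B_t}(\bw_t)$ and
\begin{equation}
\label{eq:eisam}
\by_t=\bw_t-s\bg_t,\qquad
\bw_t'=\by_t+\rho\frac{\bg_t}{\|\bg_t\|},\qquad
\bw_{t+1}=\by_t-\eta\nabla F_{B_t}(\bw_t').
\end{equation}
We set $\bw_t'=\by_t$ when $\bg_t=0$. Throughout,
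\begin{equation}
\label{eq:steps}
0<\eta\le\frac{2}{\mu+L},\qquad 0\le s\le\frac{2}{\mu+L},\qquad \rho\ge0.
\end{equation}
This range contains the one used for \eqref{eq:target}.

\subsection{The Comparison Trajectory}

An iteration of \eqref{eq:eisam} takes steps of sizes $s$ and $\eta$ along nearly the same gradient. We therefore compare it with SGD on the same mini-batches, using the combined step size capped at $2/(\mu+L)$:
\[
\bu_0=\bw_0,\qquad \bu_{t+1}=\bu_t-h\nabla F_{B_t}(\bu_t),\qquad h=\min\Big\{\eta+s,\frac{2}{\mu+L}\Big\}.
\]
Note that $\eta\le h\le\eta+s$.

\section{Excess Risk Analysis of EISAM}
\label{sec:analysis}

This section states the results. Their proofs are in Appendix~\ref{app:proofs}.

\subsection{Notations and Preliminaries}

The examples are i.i.d.\ from a distribution $\D$. The population risk is $F_\D(\bw)=\E_{z\sim\D}f(\bw,z)$, assumed finite. Let $\bw_S^*$ and $\bw_\D^*$ minimize $F_S$ and $F_\D$. After $T$ iterations, the generalization error, optimization error and excess risk are
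\[
\egen=\E[F_\D(\bw_T)-F_S(\bw_T)],\quad
\eopt=\E[F_S(\bw_T)-F_S(\bw_S^*)],\quad
\eexc=\E F_\D(\bw_T)-F_\D(\bw_\D^*).
\]
All results of this section assume \eqref{eq:steps} and the following two conditions.

\begin{definition}[Strong Convexity and Smoothness]
\label{def:convex}
For every $z$, the function $f(\cdot,z)$ is $\mu$-strongly convex on $\mathbb{R}^d$ and its gradient is $L$-Lipschitz, where $0<\mu\le L$.
\end{definition}

\begin{definition}[Gradient Bound Along Trajectories]
\label{def:bound}
Let $W$ be the set of values taken by $\bw_t$, $\by_t$ and $\bu_t$ over all training sets, mini-batches and times. We require $\|\nabla f(\bx,z)\|\le G$ for all $\bx\in W$ and all $z$.
\end{definition}

Convexity and strong convexity then give, for $\bx,\bv\in W$,
\begin{equation}
\label{eq:lip}
|f(\bx,z)-f(\bv,z)|\le G\|\bx-\bv\|,\qquad \|\bx-\bw_S^*\|\le\|\nabla F_S(\bx)\|/\mu\le G/\mu.
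\end{equation}
Definition~\ref{def:bound} is weaker than the global Lipschitz condition of \cite{Fu}, and it can be satisfied. If $M=\sup_z\|\nabla f(\bw_0,z)\|$ is finite, it holds with $G=M+L(M+L\rho)/\mu$ (Appendix~\ref{app:remarks}). Ridge-regularized logistic regression with bounded features is an example.

\subsection{Stability Analysis}

\begin{lemma}[Contraction of Inexact Gradient Steps]
\label{lem:contract}
Let $\phi$ be $\mu$-strongly convex and $L$-smooth, and let $0\le\alpha\le2/(\mu+L)$. If $\bx^+=\bx-\alpha(\nabla\phi(\bx)+\be)$ and $\bv^+=\bv-\alpha(\nabla\phi(\bv)+\bar\be)$, then
\[
\|\bx^+-\bv^+\|\le(1-\alpha\mu)\|\bx-\bv\|+\alpha\|\be-\bar\be\|.
\]
In particular, if the errors differ by at most $\beta$, the step preserves the bound $\|\bx-\bv\|\le\beta/\mu$. The same is true when both bounds hold in expectation.
\end{lemma}

The preserved bound does not involve $\alpha$, so it passes through both descent steps of \eqref{eq:eisam}. The first application compares two runs on training sets that differ in one example.

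\begin{theorem}[Generalization Error Bound]
\label{thm:gen}
For every $T$,
\[
\egen\le\frac{2G^2}{\mu n}+\frac{2LG\rho}{\mu}.
\]
\end{theorem}

For $\rho\le\mu G/(L^2n)$ this is at most the first term of $\Lambda$, which gives the generalization bound of \cite[Theorem~1]{Fu} with no remainder. The excess risk bound will not need this restriction.

\subsection{Convergence Analysis}

The second application compares EISAM with SGD.

\begin{lemma}[Distance to the Comparison Trajectory]
\label{lem:track}
For every training set, every sequence of mini-batches and every $t$,
\[
\|\bw_t-\bu_t\|\le L(\rho+2sG)/\mu.
\]
\end{lemma}

The third compares SGD with itself, delayed by one step. It shows that the mean squared distance to $\bw_S^*$ eventually stops changing, so the descent in a single step is balanced by the noise in that step.

\begin{theorem}[Optimization Error Bound]
\label{thm:opt}
For every $T$,
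\[
\eopt\le\frac{\eta LG^2}{2(\mu+L)}+\frac{LG(\rho+3sG)}{\mu}+\frac{G^2}{\mu}(1-\eta\mu)^T.
\]
\end{theorem}

The leading term is less than $\eta G^2/2$, whereas the second term of $\Lambda$ grows with $L/\mu$.

\subsection{Expected Excess Risk}

\begin{theorem}[Expected Excess Risk Bound]
\label{thm:exc}
For every $T$,
\[
\eexc\le\eopt+\egen\le\frac{2G^2}{\mu n}+\frac{\eta LG^2}{2(\mu+L)}+\frac{3LG(\rho+sG)}{\mu}+\frac{G^2}{\mu}(1-\eta\mu)^T.
\]
\end{theorem}

The sum of the first two terms falls below $\Lambda$ by at least
\[
\gamma=\frac{2G^2}{Ln}+\frac{\eta LG^2(L-\mu)}{4\mu(\mu+L)}>0,
\]
a quantity that involves neither $s$ nor $\rho$.

\begin{corollary}[The Bound of Fu et al.]
\label{cor:main}
Let $0<s<1/L$, $\eta\le2(1-s\mu)^2/(\mu+L)$ and $T\ge\frac{1}{\eta\mu}\ln\frac{2G^2}{\mu\gamma}$.
\begin{enumerate}
\item[(a)] If $\rho+sG\le\mu\gamma/(6LG)$, then $\eexc\le\eopt+\egen\le\Lambda$.
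\item[(b)] Without this smallness condition,
\[
\eexc\le\eopt+\egen\le\Lambda+C(\eta s^2G^3+\eta\rho G^2),\qquad
C=\frac1\eta\max\Big\{\frac{9L^2G}{2\mu^2\gamma},\frac{3L}{\mu G}\Big\}.
\]
\end{enumerate}
\end{corollary}

Part (a) proves \eqref{eq:target} under its hypothesis that $s$ and $\rho$ are sufficiently small, and the remainder is zero. Part (b) gives the stated form of the remainder for all $s<1/L$ and all $\rho$, with a constant that depends on $\eta$. Such a dependence is also implicit in \cite{Fu}: summing the one-step remainder of its Lemma~3 over time multiplies it by $1/(2\eta\mu(1-s\mu))$.

The corollary remains valid with any smaller positive $\gamma$. When $L>\mu$ we may keep only the second summand of $\gamma$. Then $C$ and the threshold are independent of $n$, and (a) allows $s$ and $\rho$ up to a fixed multiple of $\eta$. Appendix~\ref{app:remarks} gives a value of $\gamma$ independent of $n$ for $L=\mu$ as well.

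\section{Hyperparameter Sensitivity}
\label{sec:hyper}

The restrictions on $s$ and $\rho$ above are not artifacts of the proof. Take $d=1$, $w_0=0$ and $f(w,z)=\frac12(w-z)^2$, with $z$ uniform on $\{-a,a\}$ and $a,s,\eta,\rho\in(0,1]$. Definitions~\ref{def:convex} and~\ref{def:bound} hold with $\mu=L=1$ and $G=3$, and the Hessian is constant.

\begin{proposition}[Lower Bounds]
\label{prop:lower}
In this example the following hold.
\begin{enumerate}
\item[(a)] If $a=1$, $b=1$ and $\rho^2\le s/8$, then $\liminf_{T\to\infty}\eexc\ge s/16$ for all $\eta$ and $n$.
\item[(b)] If $a=\eta\rho$, every mini-batch equals $S$, and $n$ and $T$ are odd, then $\egen\ge\eta^3\rho^2/\sqrt{3n}$.
\end{enumerate}
\end{proposition}

\textbf{Impact of $s$:} Fix $s$ and $\rho$ as in (a), however small, and let $\eta\to0$ and $n\to\infty$. With a fixed implied constant, the right side of \eqref{eq:target} tends to zero, but the limiting excess risk does not. So \eqref{eq:target} is false if both the constant and the smallness threshold are required to depend only on the loss. Corollary~\ref{cor:main} proves it when either one may depend on $\eta$.

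\textbf{Impact of $\rho$:} By (b), at a fixed radius the generalization error alone need not be $O(1/n)$. A bound of that order for all batch sizes requires $\rho$ to shrink with $n$.

\section{Conclusion}

The excess risk bound for EISAM follows from the contraction of gradient steps, once the sharpness-aware perturbation is treated as a bounded gradient error. The proof shows that EISAM inherits the guarantee of SGD when $s$ and $\rho$ are small. It does not show an advantage over SGD or SAM, and neither does \eqref{eq:target}, since $\Lambda$ increases with $s$. The nonconvex statement \cite[Theorem~4]{Fu} is a separate claim and is not treated here.

\begin{thebibliography}{99}

\bibitem{Foret} P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur, ``Sharpness-aware minimization for efficiently improving generalization,'' in \emph{Proc. Int. Conf. Learn. Represent.}, 2021.

\bibitem{Fu} Y.~Fu, C.~Zhang, J.~Liu, Y.~Jin, H.~Ye, and Y.~Yang, ``Leveraging extragradient for effective sharpness-aware minimization in deep learning,'' arXiv:2607.06151, 2026.

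\bibitem{BE} O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol.~2, pp.~499--526, 2002.

\bibitem{Hardt} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2016; arXiv:1509.01240.

\bibitem{Tan} C.~Tan, J.~Zhang, J.~Liu, Y.~Wang, and Y.~Hao, ``Stabilizing sharpness-aware minimization through a simple renormalization strategy,'' arXiv:2401.07250, 2024.

\bibitem{Khanh} P.~D. Khanh, H.-C. Luong, B.~S. Mordukhovich, and D.~B. Tran, ``Fundamental convergence analysis of sharpness-aware minimization,'' arXiv:2401.08060, 2024.

\bibitem{Schliserman} M.~Schliserman, S.~Vansover-Hager, and T.~Koren, ``Flat minima and generalization: Insights from stochastic convex optimization,'' arXiv:2511.03548, 2025.

\bibitem{Sun} T.~Sun and J.~Lin, ``Generalization of sharpness-aware minimization with interpolating neural networks,'' arXiv:2611.35400, 2026.

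\bibitem{Si} D.~Si and C.~Yun, ``Practical sharpness-aware minimization cannot converge all the way to optima,'' in \emph{Proc. Adv. Neural Inf. Process. Syst.}, 2023; arXiv:2306.09850.

\bibitem{Bartlett} P.~L. Bartlett, P.~M. Long, and O.~Bousquet, ``The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima,'' arXiv:2210.01513, 2022.

\bibitem{Nemirovski} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.

\bibitem{DF} P.~Diaconis and D.~Freedman, ``Iterated random functions,'' \emph{SIAM Rev.}, vol.~41, no.~1, pp.~45--76, 1999.

\bibitem{DDB} A.~Dieuleveut, A.~Durmus, and F.~Bach, ``Bridging the gap between constant step size stochastic gradient descent and Markov chains,'' arXiv:1707.06386, 2017.

\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

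\end{thebibliography}

\appendices

\section{Additional Material for Section~\ref{sec:analysis}}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:contract} (Contraction of Inexact Gradient Steps)}

Put $\mathbf d=\bx-\bv$ and $\bg=\nabla\phi(\bx)-\nabla\phi(\bv)$. Strong convexity gives $\|\bg\|\ge\mu\|\mathbf d\|$. The co-coercivity inequality \cite[Theorem~2.1.12]{Nesterov} states that $(\mu+L)\langle\bg,\mathbf d\rangle\ge\mu L\|\mathbf d\|^2+\|\bg\|^2$. Hence
\[
\|\mathbf d-\alpha\bg\|^2\le\Big(1-\frac{2\alpha\mu L}{\mu+L}\Big)\|\mathbf d\|^2-\alpha\Big(\frac{2}{\mu+L}-\alpha\Big)\|\bg\|^2\le(1-\alpha\mu)^2\|\mathbf d\|^2.
\]
Since $\alpha\mu\le1$, the triangle inequality gives the first claim. The others follow from $(1-\alpha\mu)\beta/\mu+\alpha\beta=\beta/\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:gen} (Generalization Error Bound)}

Replace $z_i$ by an independent copy $\bar z_i$, rerun EISAM with the same indices, and mark this run with bars. If $i$ occurs $k_t$ times in the $t$th mini-batch, then $\|\nabla F_{\bar B_t}-\nabla F_{B_t}\|\le2Gk_t/b$ on $W$. This bound has mean $2G/n$.

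View the steps of both runs as inexact gradient steps for $\phi=F_{B_t}$. In the steps from $\bw_t$ and $\bar\bw_t$, the errors are $0$ and $\nabla F_{\bar B_t}(\bar\bw_t)-\nabla F_{B_t}(\bar\bw_t)$. In the steps from $\by_t$ and $\bar\by_t$, they are
\[
\nabla F_{B_t}(\bw_t')-\nabla F_{B_t}(\by_t)\qquad\text{and}\qquad\nabla F_{\bar B_t}(\bar\bw_t')-\nabla F_{B_t}(\bar\by_t),
\]
with norms at most $L\rho$ and $L\rho+2Gk_t/b$. In each case the errors differ by at most $\beta=2G/n+2L\rho$ in expectation. The runs start together, so Lemma~\ref{lem:contract} gives $\E\|\bw_T-\bar\bw_T\|\le\beta/\mu$.

Now $\bar\bw_T$ is independent of $z_i$ and has the law of $\bw_T$. By \eqref{eq:lip},
\[
\E[F_\D(\bw_T)-f(\bw_T,z_i)]=\E[f(\bar\bw_T,z_i)-f(\bw_T,z_i)]\le G\beta/\mu.
\]
Average over $i$. \qed

\subsection{Proof of Lemma~\ref{lem:track} (Distance to the Comparison Trajectory)}

By \eqref{eq:eisam}, $\bw_{t+1}=\bw_t-h(\bg_t+\be_t)$, where
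\[
h\be_t=(\eta+s-h)\bg_t+\eta\big(\nabla F_{B_t}(\bw_t')-\nabla F_{B_t}(\bw_t)\big).
\]
Either $\eta+s-h=0$, or $h=2/(\mu+L)\ge1/L$ and $0\le\eta+s-h\le s\le sLh$. Also $\eta\le h$ and $\|\bw_t'-\bw_t\|\le\rho+sG$. Thus $\|\be_t\|\le L(\rho+2sG)$. Apply Lemma~\ref{lem:contract} with $\alpha=h$ and $\bar\be=0$, starting from $\bw_0=\bu_0$. \qed

\subsection{Proof of Theorem~\ref{thm:opt} (Optimization Error Bound)}

Fix $S$, and put $a_t=\E\|\bu_t-\bw_S^*\|^2$ and $p=\E F_S(\bu_T)-F_S(\bw_S^*)$. Strong convexity and then smoothness give
\[
\langle\nabla F_S(\bx),\bx-\bw_S^*\rangle\ge F_S(\bx)-F_S(\bw_S^*)+\frac\mu2\|\bx-\bw_S^*\|^2\ge\Big(1+\frac\mu L\Big)\big(F_S(\bx)-F_S(\bw_S^*)\big).
\]
Given $\bu_T$, the mean of $\nabla F_{B_T}(\bu_T)$ is $\nabla F_S(\bu_T)$. Expanding the square in $a_{T+1}$ therefore yields
\begin{equation}
\label{eq:balance}
2h\Big(1+\frac\mu L\Big)p\le a_T-a_{T+1}+h^2\,\E\|\nabla F_{B_T}(\bu_T)\|^2.
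\end{equation}

Let $\bv$ be the result of running SGD with step size $h$ from $\bw_0$ on $B_1,\dots,B_T$, skipping $B_0$. Then $\bv$ lies in $W$ and has the law of $\bu_T$. The same $T$ steps take $\bu_1$ to $\bu_{T+1}$, and $\|\bu_1-\bw_0\|\le hG$. Lemma~\ref{lem:contract} and $h\ge\eta$ give $\|\bv-\bu_{T+1}\|\le hG(1-\eta\mu)^T$. Both points are within $G/\mu$ of $\bw_S^*$ by \eqref{eq:lip}, so
\[
a_T-a_{T+1}=\E\big[\|\bv-\bw_S^*\|^2-\|\bu_{T+1}-\bw_S^*\|^2\big]\le\frac{2hG^2}{\mu}(1-\eta\mu)^T.
\]
The last term of \eqref{eq:balance} is at most $h^2G^2$, and hence
\[
p\le\frac{hLG^2}{2(\mu+L)}+\frac{G^2}{\mu}(1-\eta\mu)^T.
\]
Replacing $h$ by $\eta$ costs at most $sLG^2/\mu$. Replacing $\bu_T$ by $\bw_T$ costs at most $LG(\rho+2sG)/\mu$, by Lemma~\ref{lem:track} and \eqref{eq:lip}. Take the expectation over $S$. \qed

\subsection{Proof of Theorem~\ref{thm:exc} (Expected Excess Risk Bound)}

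Since $\E F_S(\bw_S^*)\le\E F_S(\bw_\D^*)=F_\D(\bw_\D^*)$, we have $\eexc\le\eopt+\egen$. Add Theorems~\ref{thm:gen} and~\ref{thm:opt}. \qed

\subsection{Proof of Corollary~\ref{cor:main} (The Bound of Fu et al.)}

Since $0<1-s\mu\le1$,
\[
\frac{2G^2}{\mu n}+\frac{\eta LG^2}{2(\mu+L)}+\gamma=\frac{2G^2(\mu+L)}{n\mu L}+\frac{\eta LG^2}{4\mu}\le\Lambda.
\]
By the choice of $T$, the last term in Theorem~\ref{thm:exc} is at most $\gamma/2$. Therefore
\[
\eopt+\egen\le\Lambda-\frac\gamma2+\frac{3LG(\rho+sG)}{\mu},
\]
which proves (a). For (b), use $x-\gamma/2\le x^2/(2\gamma)$ with $x=3LG^2s/\mu$. \qed

\subsection{Two Remarks on the Constants}
\label{app:remarks}

Neither remark is used in the proofs above.

\textbf{A value of $G$.} In Lemma~\ref{lem:contract} take $\phi=F_{B_t}$, $\bv=\bw_0$ and $\bar\be=-\nabla\phi(\bw_0)$, so that $\bv^+=\bw_0$ and $\|\bar\be\|\le M$. Each descent step of EISAM or SGD has an error of norm at most $L\rho$. Hence $W$ lies within $(M+L\rho)/\mu$ of $\bw_0$, and smoothness gives Definition~\ref{def:bound} with $G=M+L(M+L\rho)/\mu$.

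\textbf{The case $L=\mu$.} Here $\nabla f(\bw,z)=\mu(\bw-\mathbf m_z)$ for some point $\mathbf m_z$. SGD on the sample $(z,\dots,z)$ converges to $\mathbf m_z$, so $\mu\|\mathbf m_z-\mathbf m_{z'}\|\le G$ for all $z,z'$. Any two mini-batch gradients at the same point thus differ by at most $G$, and their variance is at most $G^2/2$. The last term of \eqref{eq:balance} is then at most $h^2(2\mu p+G^2/2)$, which gives
\[
p\le\frac{hG^2}{4(2-h\mu)}+\frac{G^2}{\mu}(1-\eta\mu)^T.
\]
The map $\alpha\mapsto\alpha/(2-\alpha\mu)$ is $2$-Lipschitz on $[0,1/\mu]$, so replacing $h$ by $\eta$ costs at most $sG^2/2$. Theorem~\ref{thm:opt} therefore holds with leading term $\eta G^2/(4(2-\eta\mu))$, and Corollary~\ref{cor:main} holds with $\gamma=\eta G^2(1-\eta\mu)/(4(2-\eta\mu))$. This is positive because $\eta\mu\le(1-s\mu)^2<1$.

\section{Additional Material for Section~\ref{sec:hyper}}

\subsection{Proof of Proposition~\ref{prop:lower} (Lower Bounds)}

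Let $m_t$ be the mean of $B_t$ and put $r=(1-s)(1-\eta)$, so that $1-r\ge\max\{s,\eta\}$. The update \eqref{eq:eisam} reads
\[
w_{t+1}-m_t=r(w_t-m_t)-\eta\rho\sgn(w_t-m_t).
\]

(a) Let $x_0=0$ and $x_{t+1}=rx_t+(1-r)m_t$. Then $|w_t-x_t|\le\eta\rho/(1-r)\le\rho$. We have $m_t^2=1$ and $\E[m_tm_{t'}]=1/n\ge0$ for $t\ne t'$, so
\[
\liminf_{T\to\infty}\E x_T^2\ge(1-r)^2\sum_{k\ge0}r^{2k}=\frac{1-r}{1+r}\ge\frac s2.
\]
Since $\eexc=\frac12\E w_T^2\ge\frac14\E x_T^2-\frac12\rho^2$, its lower limit is at least $s/8-s/16$.

(b) The sample mean $m$ satisfies $0<|m|\le a$. The sequence $x_t=w_t-m$ starts at $-m$ and obeys $x_{t+1}=rx_t-a\sgn x_t$. By induction it changes sign at each step, and $(1-r)a\le|x_t|\le a$ for $t\ge1$. For odd $T$, this gives $w_Tm\ge x_Tm\ge\eta a|m|$. As $F_\D(w)-F_S(w)=wm$, we obtain $\egen\ge\eta a\,\E|m|$. Finally, $\E m^2=a^2/n$ and $\E m^4\le3a^4/n^2$, so H\"older's inequality gives $\E|m|\ge(\E m^2)^{3/2}/(\E m^4)^{1/2}\ge a/\sqrt{3n}$. Substitute $a=\eta\rho$. \qed

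\end{document}
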